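# Optimal Packing of Many Equal Circles in a Square – Long-Range Order and Local Almost Periodicity of the Second Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N(L)$ be the largest number of points with mutual distances at least 1 in a square of side $L$, and write $N(L)=\frac{2}{\sqrt3}L^2+f(L)L$. It is classical that $f$ is bounded. We prove three results that hold for all sufficiently large sizes. First, optimal packings are polycrystals: all but an $\varepsilon$-fraction of the points lie within $\varepsilon$ of one of $C(\varepsilon)$ exact hexagonal lattices. Second, $N$ has no jumps of order $L$: for $1/L\le\varepsilon\le1/2$ we have $N(L)-N(L-\varepsilon)=O(L/\log(1/\varepsilon))$. Third, on every interval $[L,(1+\delta(\varepsilon))L]$ the function $f$ is within $\varepsilon$ of a trigonometric polynomial. Its frequencies are integer combinations of the numbers $2\sqrt{(p^2+pq+q^2)/3}$ and lie in a finite set depending only on $\varepsilon$. Its coefficients may depend on the interval.

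**Keywords:** circle packing, boundary term, geometric rigidity, almost periodic functions

**AMS Subject Classification:** 52C15, 52C25, 42A75

## 1. Introduction

We consider the following question: *how large can $n$ congruent, non-overlapping circles in a square be?* In terms of the centres, one has to determine

$$m_n=\max_{x_1,\dots,x_n\in[0,1]^2}\ \min_{i<j}|x_i-x_j|. \tag{1}$$

It is convenient to fix the distance and let the square grow. A *packing* is a set of points with mutual distances at least 1, and $N(L)$ is the largest size of a packing in $[0,L]^2$. Thus $1/m_n=\min\{L:N(L)\ge n\}$.

Computer-aided proofs settled the cases $n\le27$ (see [12]). Markót [9] gave a fully verified solution for $n=28$, and interval methods later reached $n=30$ [11] and $n=33$ [10]. Each further instance requires a new computation. The regular patterns observed for small $n$ appear to lose their optimality as $n$ grows [6].

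For large sizes, put $\rho=2/\sqrt3$. The largest packing in a compact convex set $K$ has a size $N_K$ satisfying

$$\rho\,\mathrm{area}(K)\le N_K\le\rho\,\mathrm{area}(K)+\tfrac12\mathrm{per}(K)+1. \tag{2}$$

The lower bound follows by averaging over translates of the hexagonal lattice, and the upper bound is Oler's inequality [14]. Hence

$$f(L)=\frac{N(L)-\rho L^2}{L}$$

lies in $[0,3]$ for $L\ge1$. Constructive lower bounds were studied in [13]. It is also known that optimal packings are *locally* almost hexagonal [7]. This does not give order over long distances, because local errors can accumulate. Polycrystal theorems are available for the sticky disc model [2, 4], where the energy forces exact contacts. In (1) nothing forces them.

The present paper studies the optimal packings and the function $f$ for all large sizes, without identifying the optimizers.

- For every $\varepsilon>0$ and large $n$, a bounded number of exact lattices approximates all but $\varepsilon n$ points of an optimal packing to within $\varepsilon$ times the minimal distance (Theorem 1).
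- For $1/L\le\varepsilon\le1/2$, shortening the side by $\varepsilon$ costs only $O(L/\log(1/\varepsilon))$ points (Theorem 2). So the optimum never gains a whole row at once. In particular, $m_n$ can be constant on only $O(\sqrt n/\log n)$ consecutive indices.
- On intervals $[L,(1+\delta)L]$, the function $f$ is almost periodic up to an error that tends to 0 as $\delta\to0$ and $L\to\infty$. The possible frequencies are explicit (Theorems 3 and 4).

Throughout, $\Lambda$ is the lattice generated by $(1,0)$ and $(1/2,\sqrt3/2)$, and a *lattice* is any congruent copy of it. The letters $C,c$ denote positive absolute constants whose values may change. We write $B(z,r)$ for a disc, $\|t\|$ for the distance from $t$ to $\mathbb Z$, and $e(t)=e^{2\pi it}$.

## 2. Delaunay triangles and the strain measure

Let $L$ be large and let $Q=[0,a]\times[0,b]$ with $L/2\le a,b\le2L$. Let $X\subset Q$ be a packing with $|X|\ge\rho ab$. We assume that $X$ is *saturated*, that is, every point of $Q$ is at distance less than 1 from $X$. This can be arranged by adding points. Fix a Delaunay triangulation of $X$.

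**Inner triangles.** A point $x\in Q$ at distance at least 3 from $\partial Q$ lies in the convex hull of $X$. We call any Delaunay triangle containing such a point *inner*. Its circumradius is less than 1, since otherwise its empty circumdisc would contain a unit disc centred within distance 1 of $x$. An inner triangle therefore has sides in $[1,2)$, angles in $(30^\circ,120^\circ)$, and area at least $\sqrt3/4$.

Let $\sigma(T)$ be the length of the longest side of $T$ minus 1, and choose a vertex $p_T$ of $T$. Define

$$\mu=\sum_T\sigma(T)\,\delta_{p_T},$$

where $T$ runs over the triangles containing a point at distance at least 6 from $\partial Q$. Let $Q^\circ$ be the set of points of $Q$ at distance at least 10 from $\partial Q$.

**LEMMA 1.** *The total mass of $\mu$ is at most $CL$.*

*Proof.* All but $CL$ points of $X$ are surrounded by inner triangles. Counting angles shows that there are at least $2|X|-CL$ inner triangles. Their nonnegative excesses $\mathrm{area}(T)-\sqrt3/4$ therefore have sum at most $CL$.

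Let $T$ be non-obtuse, with largest angle $\gamma$ enclosed by sides $l_1,l_2$. Its excess $\frac12l_1l_2\sin\gamma-\sqrt3/4$ is at least
$$c\,[(l_1-1)+(l_2-1)+(\gamma-\pi/3)]\ge c\,\sigma(T).$$

Let $T$ be obtuse, and let $T'$ be its neighbour across its longest side. This side is longer than $\sqrt2$. If $T'$ is non-obtuse, its excess is at least $c$ by the previous paragraph. If $T'$ is obtuse, the Delaunay condition shows that its obtuse angle is not opposite the common side, so its area is at least $\sqrt6/4$. In both cases we charge $\sigma(T)$ to $T'$. Each triangle is charged at most three times. ∎

**Local lattices.** Let $\theta_T$ be the direction of a chosen side of $T$, taken modulo $\pi/3$. Let $\Lambda_T$ be the lattice through $p_T$ with this orientation. The vertices of $T$ lie within $C\sigma(T)$ of those of a unit triangle of $\Lambda_T$. If $T$ and $T'$ share a side, then

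$$|\theta_T-\theta_{T'}|+\mathrm{dist}(p_{T'},\Lambda_T)\le C\,(\sigma(T)+\sigma(T')). \tag{3}$$

These facts are clear for nearly equilateral triangles, and trivial when the strains are bounded away from zero.

We say that $T$ *$\eta$-fits* a lattice $\Gamma$ if its vertices are within $\eta$ of the three vertices of a unit triangle of $\Gamma$.

## 3. A global rigidity estimate

The following proposition is the main tool. Its essential feature is that $\beta$ does not depend on the scale $r$. The region may thus contain a number of arbitrary defects proportional to its diameter.

**PROPOSITION 1.** *For $A\ge1$ and $\eta>0$ there are $\beta>0$ and $r_1$ with the following property. Let $r\ge r_1$, and let $W$ be a rectangle with sides between $r$ and $Ar$. Suppose that its $r$-neighbourhood $W^+$ lies in $Q^\circ$ and that $\mu(W^+)\le\beta r$. Then there is a lattice $\Gamma$ such that all but $\eta r^2$ of the triangles meeting $W$ $\eta$-fit $\Gamma$.*

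The proof follows the excess-improvement scheme of regularity theory, run from small scales to large ones.

**Comparing with a lattice.** Fix a lattice $\Gamma$ and a point $o\in\Gamma$. Let $k_1,k_2,k_3$ be shortest nonzero vectors of the dual lattice of $\Gamma-o$, with $k_1+k_2+k_3=0$. They have length $\rho$, and any two of them form a basis of the dual lattice. Put $\hat k_j=k_j/\rho$.

Let $\alpha_T\in(-\pi/6,\pi/6]$ be the angle of $\Lambda_T$ relative to $\Gamma$, and let $k_j^T$ be $k_j$ rotated by $\alpha_T$. We measure the misfit by the bounded function

$$d_\Gamma(x)=|\alpha_T|+\mathrm{dist}(p_T,\Gamma),\qquad x\in T.$$

Put $\alpha_0=10^{-3}$ and fix two Lipschitz functions of period $\pi/3$. On $[-\pi/6,\pi/6]$ they satisfy:

- $0\le\chi\le1$, with $\chi(\alpha)=1$ for $|\alpha|\le\alpha_0/2$ and $\chi(\alpha)=0$ for $|\alpha|\ge\alpha_0$;
- $|\kappa|\le\alpha_0$, with $\kappa(\alpha)=\alpha/2$ for $|\alpha|\le\alpha_0$.

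On $T$, let $V_j$ be $\hat k_j$ rotated by $\kappa(\alpha_T)$, and set

$$\psi_j(x)=\chi(\alpha_T)\,e\big(k_j\cdot(x-o)-k_j^T\cdot(x-p_T)\big),\qquad u_j=|\psi_j-1|^2,\qquad D=u_1+u_2+u_3 .$$

We need three properties of these functions. The first is

$$D\le Cd_\Gamma^2,\qquad \int_TD\ge c\int_Td_\Gamma^2. \tag{4}$$

Indeed, the phase of $\psi_j$ is affine on $T$. Its value at $p_T$ is $k_j\cdot(p_T-o)$, and the length of its gradient is comparable to $|\alpha_T|$. Also $T$ has diameter less than 2 and contains a disc of fixed radius. This gives (4) when $\chi(\alpha_T)\ge1/2$. Otherwise $D$ and $d_\Gamma$ are both bounded below.

Next, the three phases sum to zero and $1-\chi\le|\psi_j-1|$. Hence

$$D\le C(u_i+u_j)\quad(i\ne j),\qquad\text{and so}\qquad D^2\le C\sum_{i<j}u_iu_j. \tag{5}$$

The third property is a conservation law. If $|\alpha_T|\le\alpha_0$, then $V_j$ is parallel to $k_j+k_j^T$. This vector is orthogonal to the phase gradient $k_j-k_j^T$, since $|k_j|=|k_j^T|$. If $|\alpha_T|>\alpha_0$, then $\psi_j=0$ on $T$. Thus $V_j\cdot\nabla\psi_j=0$ inside every triangle.

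By (3), the jumps of $V_j$ and $\psi_j$ across a side are $O(\sigma(T)+\sigma(T'))$. So if $g$ is $u_j$ or a bounded constant multiple of $\mathrm{Im}\,\psi_j$, the divergence of $gV_j$ is a measure, and

$$|\mathrm{div}(gV_j)|\big(B(z,r)\big)\le C\mu\big(B(z,r+2)\big)\qquad\text{whenever }B(z,r)\subset Q^\circ. \tag{6}$$

**LEMMA 2.** *If $r\ge40$ and $B(z,200r)\subset Q^\circ$, then for every lattice $\Gamma$*
$$\int_{B(z,1.05r)}d_\Gamma^2\le C\int_{B(z,r)}d_\Gamma^2+Cr\,\mu\big(B(z,200r)\big).$$

*Proof.* Fix $j$ and use orthonormal coordinates $(t,y)$ centred at $z$, with the $t$-axis along $k_j$. Put
$$\zeta=\max\big(-1,\min(1,10t/r)\big)\cdot\big(0.98r-|y|-|t|/100\big)_+ .$$
Then $|\zeta|\le r$, $|\nabla\zeta|\le C$, and $\zeta$ is supported in $B(z,100r)$.

The part of the support with $|t|\le r/10$ lies in $B(z,r)$. On the rest of the support $V_j\cdot\nabla\zeta\le-1/200$, because $V_j$ makes an angle of at most $10^{-3}$ with the $t$-axis. Testing $\mathrm{div}(u_jV_j)$ against $\zeta$ and using (6), we obtain
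$$\int_{\mathrm{supp}\,\zeta}u_j\le C\int_{B(z,r)}u_j+Cr\,\mu\big(B(z,200r)\big).$$

The support contains every point of $B(z,1.1r)$ with $|y|\le0.96r$. Since $1.1\sin60^\circ<0.96$, each point of this disc satisfies that condition for at least two values of $j$. By (5) we get the required bound for the integral of $D$ over $B(z,1.1r)$. This disc contains all triangles meeting $B(z,1.05r)$, so (4) completes the proof. ∎

**LEMMA 3.** *There is an absolute $\lambda_0>0$ with the following property. Let $0<\lambda\le\lambda_0$, $r\ge40$ and $B(z,1000r)\subset Q^\circ$. Suppose that*
$$\mu\big(B(z,1000r)\big)\le1000\lambda r,\qquad\int_{B(z,r)}d_\Gamma^2\le\lambda r^2 .$$
*Then some lattice $\Gamma'$ satisfies $\int_{B(z,2r)}d_{\Gamma'}^2\le\lambda(2r)^2$.*

*Proof.* Take $z=0$, and write $B_t=B(0,t)$ and $d=d_\Gamma$. Repeated use of Lemma 2 gives $\int_{B_{4r}}d^2\le C\lambda r^2$.

*Step 1: a fourth moment bound.* Let $\zeta$ be a nonnegative cutoff supported in $B_{4r}$, equal to 1 on $B_{3r}$, with $|\nabla\zeta|\le C/r$. By (4) and (6), the measure $\nu_j=\mathrm{div}(\zeta u_jV_j)$ has total variation $|\nu_j|\le C\lambda r$.

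Choose coordinates $(t,y)$ in which $k_1,k_2$ make angles $60^\circ,-60^\circ$ with the $t$-axis. Write $\zeta u_jV_j=(P_j,F_j)$ for $j=1,2$. Then
$$P_j\ge0,\qquad F_1P_2-P_1F_2\ge\tfrac12\zeta^2u_1u_2 .$$

We use an interaction functional of Glimm's type [5]:
$$I(t)=\iint_{y<y'}P_1(t,y)P_2(t,y')\,dy\,dy' .$$
For smooth fields,
$$I'(t)=-\int(F_1P_2-P_1F_2)\,dy+\iint_{y<y'}\big(\nu_1(t,y)P_2(t,y')+P_1(t,y)\nu_2(t,y')\big)\,dy\,dy' .$$
Moreover, $I$ has compact support, and $\int P_j(t,y)\,dy\le|\nu_j|$ for every $t$. Integrating in $t$ gives
$$\iint(F_1P_2-P_1F_2)\le2|\nu_1||\nu_2| .$$
By mollification this also holds for our fields. The other two pairs of indices are treated in the same way. Now (5), (4) and the Cauchy–Schwarz inequality on each triangle yield

$$\int_{B_{2.5r}}d^4\le C\lambda^2r^2. \tag{7}$$

*Step 2: linearization.* Put $g_j=\mathrm{Im}\,\psi_j/(2\pi)$ and $w=\frac12\sum_jg_jk_j$. Then $k_j\cdot w=g_j-\frac13\sum_ig_i$ and $|w|\le Cd$. Where $d$ is small, $\chi=1$ and the three phases have representatives of size $O(d)$ with sum zero. Therefore

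$$k_j\cdot w=g_j+O(d^2),\qquad\psi_j=e(k_j\cdot w)+O(d^2). \tag{8}$$

Where $d$ is not small, these estimates are trivial. Since $|V_j-\hat k_j|\le Cd$, we have
$$\partial_{\hat k_j}(k_j\cdot w)=\mathrm{div}(g_jV_j)+\mathrm{div}\,H_j,\qquad |H_j|\le Cd^2 .$$
The three left-hand sides determine the symmetric gradient $\mathcal Ew=\frac12(\nabla w+\nabla w^{\mathsf T})$.

On the unit disc we have Korn's inequality in the form

$$\inf_v\|w-v\|_{L^{3/2}}\le C\|\mathcal Ew\|_{W^{-1,3/2}}. \tag{9}$$

Here $v$ runs over the fields $v(x)=v_0+\vartheta x^\perp$. To obtain (9), use Nečas' inequality
$$\inf_{t\in\mathbb R}\|\phi-t\|_{W^{m,p}}\le C_{m,p}\|\nabla\phi\|_{W^{m-1,p}},$$
which holds on a disc for $m\in\mathbb Z$ and $1<p<\infty$ [1]. Apply it first with $m=-1$ to $\mathrm{curl}\,w$, whose gradient consists of derivatives of $\mathcal Ew$. Then apply it with $m=0$ to $w-\vartheta x^\perp$.

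Finite measures embed in $W^{-1,3/2}$, because $W_0^{1,3}$ embeds in the continuous functions. We rescale $B_{2.5r}$ to the unit disc and use (6), (7) and (9). This gives a field $v$ with

$$\int_{B_{2.5r}}|w-v|^{3/2}\le C\lambda^{3/2}r^2. \tag{10}$$

Since $|w|\le Cd$, it follows also that $|v_0|+r|\vartheta|\le C\sqrt\lambda$.

*Step 3: the new lattice.* Let $\Gamma'$ be obtained by rotating $\Gamma$ through $\vartheta$ about the origin and translating by $v_0$. Where $d$ is small, this subtracts $k_j\cdot v+O(\lambda)$ from the phase of $\psi_j$, and the cutoff $\chi$ remains 1. By (8), the function $D'$ belonging to $\Gamma'$ satisfies
$$\sqrt{D'}\le C\big(|w-v|+d^2+\lambda\big)\quad\text{on }B_{2.5r}.$$
Again this is trivial where $d$ is not small.

As $D'$ is bounded, $D'\le C(\sqrt{D'})^{3/2}$. By (4), (7) and (10),
$$\int_{B_{2r}}d_{\Gamma'}^2\le C\lambda^{3/2}r^2,$$
which is at most $\lambda(2r)^2$ if $\lambda_0$ is small enough. ∎

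*Proof of Proposition 1.* Let $\lambda\le\lambda_0$ be small in terms of $A$ and $\eta$, and put $\beta=\lambda/100$.

Consider the points $z\in W$ such that $\mu(B(z,t))>\lambda t$ for some $t\in[1,r]$. By the Vitali covering lemma, they are covered by discs whose radii have sum at most $r/20$. Such discs cannot cover $W$, so we may fix a point $z\in W$ that is not of this kind.

Let $\Gamma$ be the local lattice of a triangle containing $z$. By (3), $d_\Gamma\le C\lambda$ on $B(z,40)$, so Lemma 3 applies at radius 40. Iterating it, we reach a radius $r'\in[r/2000,r/1000]$ and a lattice $\Gamma$ with
$$\int_{B(z,r')}d_\Gamma^2\le\lambda r'^2 .$$

We now keep $\Gamma$ and $r'$ fixed and move the centre through $W$ in steps of length at most $0.05r'$, applying Lemma 2 at each step. This gives $\int_Wd_\Gamma^2\le C_A\lambda r^2$, where $C_A$ depends only on $A$.

A triangle that does not $\eta$-fit $\Gamma$ has $d_\Gamma+\sigma(T)\ge c\eta$. Counting separately the triangles that cross $\partial W$, we find at most
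$$C_A\lambda r^2/\eta^2+C\lambda r/\eta+CAr$$
such triangles meeting $W$. This is at most $\eta r^2$ for small $\lambda$ and large $r$. ∎

**THEOREM 1.** *For every $\varepsilon>0$ there are integers $M$ and $n_0$ with the following property. Take any optimal solution of (1) with $n\ge n_0$, rescale it to minimal distance 1, and divide its square into $M\times M$ equal tiles. Then each tile can be assigned a lattice so that all but $\varepsilon n$ points lie within $\varepsilon$ of the lattice of their tile.*

*Proof.* Put $L=1/m_n$. For every $L'<L$ we have $n>N(L')\ge\rho L'^2$, so $n\ge\rho L^2$. Saturate the packing.

Let $r=L/M$, and take $\beta$ from Proposition 1 with $A=1$ and $\eta=c\varepsilon$. Discard the two outer rings of tiles, and the tiles $W$ with $\mu(W^+)>\beta r$. By Lemma 1 this removes at most $8M+CM/\beta$ of the $M^2$ tiles. For large $M$ they contain at most $\varepsilon n/2$ points.

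For large $n$, Proposition 1 applies to every remaining tile and leaves at most $3\eta r^2$ exceptional points in it. ∎

## 4. Removing small overlaps

Oler [15] observed that deleting two points from a triangular array allows the container to shrink. Deleting one point does not [16]. Moves of triangular blocks were used in [8] to widen an existing gap in the hexagonal packing. We use related moves to open all contacts in a large region at a bounded cost.

**LEMMA 4.** *Let $R$ be a power of 2, and let $S$ be the set of points of $\Lambda$ in a triangle of side $R$ bounded by lattice rows. There is a number $\delta_R\in[e^{-CR},1/10]$ with the following property. One can delete three points of $S$ and move the others by less than $1/10$, so that each remaining point of $S$ is at distance at least $1+\delta_R$ from every other remaining point of $\Lambda$.*

*Proof.* For $R=1$, delete the three points and put $\delta_1=1/10$.

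Suppose that the construction has been carried out on $S$, with $\delta=\delta_R$. Regard $S$ as the medial triangle of a triangle of side $2R$. The new points form three corner blocks, and points of different blocks are not lattice neighbours. Translate each block by $\delta/2$, perpendicularly towards the adjacent side of $S$.

Distances from a block to $S$ remain at least $1+\delta/2$. For a point of the block, the two neighbouring sites in the direction of motion belong to the block or to $S$. Hence every neighbour outside these two sets is now at distance at least
$$\sqrt{1+\delta^2/4}\ge1+\delta^2/10 .$$

Next, dilate each block about one of its points by the factor $1+\delta^2/(40R)$. This moves each of its points by at most $\delta^2/40$. Pairs that are not lattice neighbours stay at distance greater than $\sqrt3-1/5$.

We may therefore take $\delta_{2R}=\delta_R^2/(40R)$. Since $\sum_i2^{-i}\log(40\cdot2^i)<\infty$, this recursion gives $\log(1/\delta_R)\le CR$. ∎

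**LEMMA 5.** *Let $R\ge16$ be a power of 2, let $\Gamma$ be a lattice, and let $G$ be a segment of length $\ell\ge R$. Let $Y$ be a finite family of points with at most 100 members in any unit disc. Call a member within distance $3R$ of $G$ exceptional if it is farther than $\delta_R$ from $\Gamma$, or within $1/2$ of another member. Suppose that there are $E$ exceptional members.*

*Then one can delete at most $C(\ell/R+RE)$ members, and move some members within $2R$ of $G$ by less than $1/5$, so that:*

1. *every member originally within distance 3 of $G$ is deleted or moved;*
2. *every moved member is at distance at least 1 from all other remaining members.*

*Proof.* Tile the plane by triangles of side $R+9$ bounded by rows of $\Gamma$. The *core* of a tile is the concentric, parallel triangle of side $R$. Let $Z$ consist of the members of $Y$ within distance 3 of $G$. Then $|Z|\le C\ell$.

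Averaging over translations of the tiling by lattice vectors, we may assume that at most $C\ell/R$ members of $Z$ have their nearest site outside the cores. At most $C\ell/R$ tiles meet the 3-neighbourhood of $G$.

Consider such a tile containing no exceptional member. Its members are within $\delta_R$ of distinct sites. Apply Lemma 4 to the core. Delete the members belonging to the three deleted sites, and place every other member belonging to a core site at the new position of that site. These members satisfy condition 2, because each core is at distance more than 2 from the boundary of its tile.

Finally, delete the members of $Z$ not yet treated. Tiles containing an exceptional member account for at most $CRE$ of them, and there are at most $C\ell/R$ others. ∎

**THEOREM 2.** *For $L\ge2$ and $1/L\le\varepsilon\le1/2$,*
$$N(L)-N(L-\varepsilon)\le\frac{CL}{\log(1/\varepsilon)}.$$
*Consequently, for large $n$ and $C\sqrt n/\log n\le k\le\sqrt n$,*
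$$\frac1{m_{n+k}}-\frac1{m_n}\ge e^{-C\sqrt n/k}.$$

*Proof.* By (2) we may assume that $\varepsilon$ is small, and hence that $L$ is large. By Lemma 4 we can choose a power of two $R$, comparable to $\log(1/\varepsilon)$, with $\delta_R\ge\varepsilon^{1/4}$.

Take a packing $X$ of $N(L)$ points. By Lemma 1 there are a vertical line and a horizontal line, each in the middle third of the square, whose $5R$-neighbourhoods have $\mu$-measure at most $CR$. Move all points to the right of the first line leftwards by $\varepsilon$. Move all points above the second line downwards by $\varepsilon$. The resulting set $Y$ lies in $[0,L-\varepsilon]^2$, and every pair at distance less than 1 lies within distance 2 of one of the lines.

On the two lines choose segments of length $R^2$, at distance at least $10R$ from one another and from the boundary. They can be chosen to cover all but a length $C(L/R+R^2)$. Discard a segment if its $5R$-neighbourhood has measure greater than $\sqrt\varepsilon$. At most $CR/\sqrt\varepsilon$ segments are discarded.

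For a retained segment, sum (3) along chains of adjacent triangles. All points of $X$ within $4R$ of the segment are then within $CR^2\sqrt\varepsilon$ of a single lattice. Since $CR^2\sqrt\varepsilon+2\varepsilon\le\delta_R$, Lemma 5 applies to $Y$ with $E=0$.

Apply it to every retained segment, and delete all untreated points within distance 2 of the lines. The result is a packing, and the number of deleted points is at most
$$C\big(L/R+R^2+R^3/\sqrt\varepsilon\big)\le CL/R .$$

For the second assertion, take $L=1/m_{n+k}$ and $\varepsilon=e^{-CL/k}$. The first assertion gives $N(L-\varepsilon)\ge n$, and $L$ is comparable to $\sqrt n$. ∎

## 5. Local almost periodicity of the second term

Let
$$\Omega=\Big\{2\sqrt{(p^2+pq+q^2)/3}\ :\ (p,q)\in\mathbb Z^2\setminus\{(0,0)\}\Big\}$$
be the set of lengths of the nonzero dual vectors of $\Lambda$. Its two smallest elements, $2/\sqrt3$ and $2$, correspond to rows parallel and perpendicular to a wall. We call a real number $s$ *$K$-admissible* if $\|\omega s\|\le1/8$ for every $\omega\in\Omega$ with $\omega\le K$.

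**THEOREM 3.** *For every $\varepsilon>0$ there is a $K$ such that*
$$|f(L+s)-f(L)|\le\varepsilon$$
*whenever $L\ge K$, $|s|\le L/K$, and $s$ is $K$-admissible.*

The proof detaches the boundary layer of an optimal packing and moves it by an approximate period of the crystal behind it. The structure of the layer itself need not be known.

### 5.1. THE ADMISSIBLE SHIFTS

The orientation of the crystal is unknown, so we need a suitable period for every orientation.

**LEMMA 6.** *For every $\eta>0$ there are $K_0,Y_0\ge1$ with the following property. If $s$ is $K_0$-admissible, then every rotation of $\Lambda$ about the origin contains a vector $\tau=(\tau_1,\tau_2)$ with*
$$|\tau_1-s|\le\eta,\qquad|\tau_2|\le|s|+Y_0 .$$

*Proof.* We may assume that $\eta\le1$. With $k_1,k_2$ as in Section 3, let $P$ be the multiple of
$$(2+\cos2\pi k_1\cdot x+\cos2\pi k_2\cdot x)^m$$
that has mean 1. For a large $m=m(\eta)$ we have $P\le1/4$ outside the $\eta$-neighbourhood of the lattice.

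Write $P(x)=\sum_kc_ke(k\cdot x)$. The sum is finite, $c_k=c_{-k}\ge0$, and $c_0=1$. Let $K_0$ bound the lengths of the vectors $k$ that occur. Put $H^2=2\sum_kc_k$ and $Y=|s|+8H^2$. Neither $K_0$ nor $H$ depends on the rotation.

Writing $k=(k',k'')$, we have
$$\int_{-Y}^{Y}P(s,y)\,\frac{Y-|y|}{Y^2}\,dy=\sum_kc_k\cos(2\pi k's)\Big(\frac{\sin\pi Yk''}{\pi Yk''}\Big)^2 .$$

The term $k=0$ equals 1. The terms with $|k''|\ge H/Y$ contribute at least $-1/2$ in total. For the other nonzero $k$,
$$\big(|k|-|k'|\big)\,|s|\le k''^2|s|\le H^2/Y\le1/8 .$$
By admissibility, $\|k's\|\le1/4$ for these $k$, so their terms are nonnegative.

Thus $P(s,y)>1/4$ for some $|y|\le Y$, and the point $(s,y)$ is within $\eta$ of the lattice. ∎

### 5.2. THE GLOBAL CONSTRUCTION

Let $N(a,b)$ be the largest size of a packing in $[0,a]\times[0,b]$. Fix $0<\varepsilon<1/10$. We show that, for a sufficiently large $K$, the hypotheses of Theorem 3 imply

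$$N(a+s,b)\ge N(a,b)+\rho sb-C\varepsilon L\qquad\text{for }L/2\le a,b\le2L. \tag{11}$$

The number $s$ may have either sign. Let $X$ be a packing of $N(a,b)$ points.

**Phase 1: Choosing a depth.** The parameters are chosen in the following order:

- a power of two $R\ge\max(16,1/\varepsilon)$;
- $\eta=\min(\delta_R/2,\ \varepsilon/R^2)$;
- $\beta,r_1$ from Proposition 1 with $A=1/\varepsilon$, and $K_0,Y_0$ from Lemma 6;
- an integer $J\ge1/(\beta\varepsilon^2)$.

For the values $h=10^{-i}\varepsilon^2L$ with $1\le i\le J$, the strips $a-6h\le x\le a-h$ are disjoint. By Lemma 1, one of them has measure at most $C\beta\varepsilon^2L$. Fix the corresponding $h$. If $K\ge K_0$ is large enough in terms of $\varepsilon$, then
$$h\ge\max(r_1,100R),\qquad|s|+Y_0\le h/10 .$$

Put $\ell=h/\varepsilon$. Divide $[0,b]$ into intervals $I$ of length $\ell$ and at most one shorter interval. Call $I$ *good* if it has length $\ell$ and the rectangle $W=[a-5h,a-2h]\times I$ satisfies the hypotheses of Proposition 1 with $r=h$.

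Apart from a bounded number at the two ends, at most $C\varepsilon^2L/h$ intervals are not good. The total length of the intervals that are not good is therefore at most $C\varepsilon L$.

**Phase 2: Choosing the cuts.** Fix a good interval $I$, and let $\Gamma$ be the lattice given by Proposition 1. We choose two vertical cutting lines, with abscissae
$$x_1\in[a-4.8h,\ a-4.2h],\qquad x_2\in[a-2.8h,\ a-2.2h].$$
Call the following objects *irregular*:

- the triangles meeting $W$ that are within $4R$ of a cutting line and do not $\eta$-fit $\Gamma$;
- the points of $(X\cup\Gamma)\cap W$ within $\eta$ of a cutting line.

By averaging over $x_1$ and $x_2$, we can arrange that the number of irregular objects is at most

$$C(R\eta h+\eta\ell)\le C\varepsilon\ell/R. \tag{12}$$

**Phase 3: Rebuilding a good band.** Take $\tau$ from Lemma 6, applied to the translation group of $\Gamma$. Put
$$U=[x_1,x_2)\times I,\qquad U'=[x_1,x_2+\tau_1)\times I .$$
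Replace $X\cap U$ by $\Gamma\cap U'$, and translate the points of $X$ in $[x_2,a]\times I$ by $(s,\tau_2)$.

The translated points that leave the band $\mathbb R\times I$ lie in a rectangle of size $(a-x_2)\times|\tau_2|$. We discard them. A congruent rectangle is vacated at the other end of the band, and we fill it with a largest packing. By (2), this exchange loses at most $Ch$ points.

**Phase 4: Counting.** We first claim that

$$|\Gamma\cap U'|-|\Gamma\cap U|=\rho\tau_1\ell+O(h). \tag{13}$$

We may assume that $\tau_1\ne0$. Write $\tau=q\tau^0$, with $\tau^0$ primitive and $q$ a positive integer. Consider the half-open parallelogram spanned by the segment $\{x_2\}\times I$ and the vector $\tau$. It contains exactly $q$ points on each lattice line parallel to $\tau$ that meets the segment. There are $\rho|\tau^0_1|\ell+O(1)$ such lines, so it contains $\rho|\tau_1|\ell+O(h)$ points.

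The rectangle between $x_2$ and $x_2+\tau_1$ is obtained from this parallelogram by exchanging two congruent triangles of diameter $O(h)$. Their lattice point counts differ by $O(h)$. This proves (13).

Secondly, we claim that

$$|X\cap U|\le|\Gamma\cap U|+C\varepsilon\ell. \tag{14}$$

Every Voronoi cell of a packing has area at least $1/\rho$, with equality for a lattice [3]. Compare the union of the $X$-cells of $X\cap U$ with the union of the $\Gamma$-cells of $\Gamma\cap U$. By saturation, the two unions differ only within distance 1 of $\partial U$.

The horizontal sides of $U$ contribute $O(h)$ to the area of their symmetric difference. Each irregular object contributes $O(1)$. Along the rest of the vertical sides, $X$ is an $\eta$-perturbation of $\Gamma$, and corresponding points lie on the same side of the cut. There the contribution is $O(\eta)$ per unit length. Together with (12), this proves (14).

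Since $|\tau_1-s|\le\eta$ and $h=\varepsilon\ell$, the number of points in a good band has changed by at least $\rho s\ell-C\varepsilon\ell$.

For an interval $I$ that is not good, replace the points in $[a-5h,a]\times I$ by a largest packing in $[a-5h,a+s]\times I$. By (2), the number of points changes by at least $\rho s|I|-C(|I|+h)$.

Summing over all intervals, we obtain a family $Y$ in $[0,a+s]\times[0,b]$ with
$$|Y|\ge N(a,b)+\rho sb-C\varepsilon L .$$

**Phase 5: Removing the overlaps.** In each good band consider the two vertical segments at $x=x_1$ and $x=x_2+s$. Their *middle parts* are obtained by omitting a length $h$ at each end. Delete all points within distance 3 of the following segments:

- the horizontal sides of all bands, in the region $x\ge a-6h$;
- the sides of the refilled rectangles of Phase 3;
- the omitted end pieces;
- the segments $\{a-5h\}\times I$ for the intervals that are not good.

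This removes at most $C\varepsilon L$ points. Every remaining pair at distance less than 1 lies within distance 3 of a middle part.

Apply Lemma 5 to each middle part, with the lattice $\Gamma$ of its band. A vertex of an $\eta$-fitting triangle is within $2\eta\le\delta_R$ of $\Gamma$, even after the translation by $(s,\tau_2)$. Such a vertex shares its site with a point of $\Gamma\cap U'$ only if, before the translation, a cutting line separated it from its site. In that case it is irregular.

By (12) we therefore have $E\le C\varepsilon\ell/R$, so each application deletes at most $C\varepsilon\ell$ points. The middle parts are far from one another and from the walls, so the applications do not interfere and all points remain in the rectangle. The result is a packing, and (11) follows.

*Proof of Theorem 3.* Applying (11) in both coordinate directions gives
$$N(L+s)\ge N(L)+\rho\big((L+s)^2-L^2\big)-C\varepsilon L .$$
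The number $-s$ is also admissible, so the same inequality holds with $L$ and $L+s$ interchanged. Hence
$$|(L+s)f(L+s)-Lf(L)|\le C\varepsilon L .$$
Since $0\le f\le3$, we get $|f(L+s)-f(L)|\le C\varepsilon+3/K$. This proves the theorem after renaming $\varepsilon$. ∎

### 5.3. THE TWO-TERM FORMULA

**THEOREM 4.** *For every $\varepsilon>0$ there are $\delta>0$ and a finite set $\Xi$ of integer combinations of elements of $\Omega$ with the following property. For every $L_0\ge1/\delta$ there are coefficients $c_\xi$, $\xi\in\Xi$, such that*
$$\Big|N(L)-\frac2{\sqrt3}L^2-L\sum_{\xi\in\Xi}c_\xi e^{2\pi i\xi L}\Big|\le\varepsilon L\qquad\text{for all }L\in[L_0,(1+\delta)L_0].$$

*Proof.* Take $K$ from Theorem 3 for $\varepsilon/2$, and put $\delta=1/K$. Let $\omega_1,\dots,\omega_m$ be the elements of $\Omega$ not exceeding $K$. Define
$$\Phi(L)=(\omega_1L,\dots,\omega_mL)\in\mathbb R^m/\mathbb Z^m .$$
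Using the maximum distance on this torus, put
$$F(z)=\inf_{L_0\le L'\le(1+\delta)L_0}\big(f(L')+24\,\mathrm{dist}(z,\Phi(L'))\big).$$

The function $F$ is 24-Lipschitz. For $L$ in the interval,
$$f(L)-\varepsilon/2\le F(\Phi(L))\le f(L).$$
For the lower bound, the terms with distance at most $1/8$ are controlled by Theorem 3, and all other terms are at least $3\ge f(L)$.

By Fejér summation, $F$ is uniformly within $\varepsilon/2$ of a trigonometric polynomial whose degree depends only on $m$ and $\varepsilon$. Composing this polynomial with $\Phi$ gives the result. ∎

## 6. Summary and conclusions

Every sufficiently large optimal packing in a square has positional order on a scale comparable to the square itself. This order, together with the removal of small overlaps at low cost, allows the boundary layers of an unknown optimal packing to be transferred to a square of another size. It follows that the linear term of $N(L)$ has no macroscopic jumps. It is also almost periodic, up to an arbitrarily small error, on intervals whose length is a sufficiently small fixed fraction of $L$.

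The results stop short of a single global formula for $f$. We have not proved that the coefficients in Theorem 4 can be chosen independently of $L_0$, so a drift on the scale of $\log L$ is not excluded. We have also not determined which coefficients are nonzero.
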